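# A sum rule for fluctuations in 1D Anderson localisation and a converse to single parameter scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional Schrödinger equation whose potential is the derivative of an arbitrary non-deterministic Lévy process with a finite second logarithmic moment. Let $\gamma_1$ be the Lyapunov exponent, $\gamma_2$ the variance per unit length of the logarithm of the wave amplitude, and $N$ the integrated density of states. We prove that $\gamma_2(E)=2\int_E^\infty\gamma_1\,\mathrm d\ln N$, up to a relative error $O(\gamma_1/N)$, whenever $\gamma_1/N$ is small. The constants do not depend on the disorder. Under a similar smallness condition, a second formula expresses the generalized Lyapunov exponent $\Lambda(q)$, for $-1<q<2$, through the same two functions. We deduce that $\gamma_2/\gamma_1$ has a finite limit at high energy if and only if the symmetrised disorder is attracted to a stable law, of some index $\alpha$. The limit is then $2/\alpha$, and both $\Lambda(q)$, for $-1<q<\alpha$, and all the cumulants take the universal form found by Texier.

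---

Localisation in one dimension is governed by the growth of a product of random matrices. Let $\Pi_x\in\mathrm{SL}(2,\mathbb R)$ be the transfer matrix, over a length $x$, of the equation

$$-\psi''+V\psi=E\psi ,\tag{1}$$

and let $r_x$ be the norm of $\Pi_x$ applied to a fixed unit vector. The Lyapunov exponent, the variance and the generalized Lyapunov exponent (GLE) are

$$\gamma_1=\lim_{x\to\infty}\frac{\langle\ln\|\Pi_x\|\rangle}{x},\qquad \gamma_2=\lim_{x\to\infty}\frac{\mathrm{Var}(\ln r_x)}{x},\qquad \Lambda(q)=\lim_{x\to\infty}\frac{\ln\langle\|\Pi_x\|^q\rangle}{x}.\tag{2}$$

The first and last limits exist by subadditivity. Our statements about $\gamma_2$ are proved for both the upper and the lower limit.

Single parameter scaling (SPS) is the hypothesis that $\gamma_1$ determines the fluctuations. Weak disorder of finite variance gives $\gamma_2\simeq\gamma_1$ [1,2], whereas Cauchy disorder gives $\gamma_2\simeq2\gamma_1$ [3]. Texier [4] placed both facts in one family. For a symmetric uncorrelated potential whose Lévy exponent behaves as $c|s|^\alpha$ at the origin, his perturbative calculation shows that $\Lambda(q)/\gamma_1$ tends at high energy to

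$$L_\alpha(q)=\frac2\pi\sin\frac{\pi q}2\;\frac{\Gamma(\frac{\alpha-q}2)\,\Gamma(1+\frac{\alpha+q}2)}{\Gamma(\frac\alpha2)\,\Gamma(1+\frac\alpha2)},\tag{3}$$

so that $\gamma_2\simeq(2/\alpha)\gamma_1$. He compared these classes with the stable laws of the generalized central limit theorem. That theorem has a second half, which says that there are no other limits and identifies the domains of attraction. This suggests the question answered in this letter. Does SPS force the disorder to have a stable index, and what relates $\gamma_2$ to $\gamma_1$ when it has none?

**Main results.—** Throughout, $V$ is the derivative of a Lévy process $W$ with Gaussian variance $\sigma$ and Lévy measure $\nu$, not both zero, and

$$\int\ln^2(1+|v|)\,\nu(\mathrm dv)<\infty .\tag{4}$$

No symmetry is assumed. Let $N(E)$ be the integrated density of states, and set $\kappa=\pi N$ and $\varepsilon=\gamma_1/\kappa$, with $\varepsilon=\infty$ where $N=0$. Write $P_{q/2}$ for the Legendre function.

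**Theorem 1.** *There are absolute constants $\varepsilon_0,C>0$ such that, for every such potential and every energy with $\varepsilon(E)\le\varepsilon_0$,*

$$\gamma_2(E)=(1+\delta)\;2\int_E^\infty\gamma_1(E')\,\frac{\mathrm dN(E')}{N(E')},\qquad|\delta|\le C\varepsilon,\tag{5}$$

*and $\gamma_2\ge(1-C\varepsilon)\gamma_1$. For $-1<q<2$, $q\ne0$, put*

$$\Lambda_*(q)=\frac2\pi\sin\frac{\pi q}2\left[\gamma_1(E)+\int_E^\infty\gamma_1(E')\;\mathrm d_{E'}P_{q/2}\Big(\frac{2N(E')^2}{N(E)^2}-1\Big)\right]\tag{6}$$

*and $\varepsilon_q=(\gamma_1+|\Lambda_*(q)|)/\kappa$. There are constants $c_q,C_q>0$, depending only on $q$, such that $|\Lambda(q)/\Lambda_*(q)-1|\le C_q\varepsilon_q$ whenever $\varepsilon_q\le c_q$.*

For each potential $\varepsilon\to0$ as $E\to\infty$, and $\varepsilon_q\to0$ if $\int_{|v|>1}|v|^q\nu(\mathrm dv)<\infty$. The disorder does not appear in (5) or (6): the fluctuations at one energy are determined by the localisation length at all higher energies. If $\gamma_1\propto N^{-\alpha}$, the two formulas reduce to $\gamma_2\simeq(2/\alpha)\gamma_1$ and to (3). The second theorem says that SPS arises in no other way.

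**Theorem 2.** *Any finite limit of $\gamma_2/\gamma_1$ as $E\to\infty$ is at least $1$. For $0<\alpha\le2$, the following are equivalent:*

*(a) $\gamma_2/\gamma_1\to2/\alpha$ as $E\to\infty$;*

*(b) $U(t)=\sigma+\int_{|v|\le t}v^2\,\nu(\mathrm dv)$ is regularly varying at infinity with index $2-\alpha$.*

*When they hold, the following are true as $E\to\infty$.*

*(i) $\Lambda(q)/\gamma_1\to L_\alpha(q)$ for $-1<q<\alpha$.*

*(ii) Take $r^2=\psi'^2+E\psi^2$ and $r_0=1$. For each $t>0$, the variable $\ln r_{t/\gamma_1}$ converges in law, and its limit has moment generating function $e^{tL_\alpha(q)}$ near $q=0$.*

*(iii) $\Lambda$ is analytic near $q=0$ for large $E$, and $\Lambda^{(n)}(0)/\gamma_1\to L_\alpha^{(n)}(0)$ for every $n$.*

Condition (b) is the classical condition for the symmetrised process to be attracted to the symmetric $\alpha$-stable process [5]. So the convergence of one ratio of cumulants forces the convergence of all the others.

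**Models.—** Equation (1) means $\mathrm d\psi=\psi'\mathrm dx$ and $\mathrm d\psi'=\psi\,(\mathrm dW-E\,\mathrm dx)$. For any $k>0$, the generator of $W$ can be written

$$b(k)F'(z)+\frac\sigma2F''(z)+\int\nu(\mathrm dv)\Big[F(z+v)-F(z)-\frac{v\,F'(z)}{1+v^2/k^2}\Big].\tag{7}$$

This defines a continuous function $b(k)$, and $b(k)=o(k)$ at infinity by dominated convergence. The Lévy exponent $\mathcal L$ has real part $\sigma s^2/2+\int(1-\cos sv)\,\nu(\mathrm dv)$.

The function $N(E)$ is the density of zeros of $\psi$. It is continuous and non-decreasing, because the mean increase of the Prüfer angle over a length $x$ has these properties and lies within $\pi$ of $\kappa x$.

With $y=v^2/4k^2$, define

$$\begin{aligned}
m(k)&=\frac{\sigma}{4k^2}+\int\nu(\mathrm dv)\,\frac y{1+y},& g_1(k)&=\frac\sigma{8k^2}+\frac12\int\nu(\mathrm dv)\ln(1+y),\\
g_2(k)&=\frac\sigma{8k^2}-\frac12\int\nu(\mathrm dv)\,\mathrm{Li}_2(-y),\quad& \lambda(q;k)&=\frac{\sigma q(q+2)}{16k^2}+\int\nu(\mathrm dv)\big[P_{q/2}(1+2y)-1\big].
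\end{aligned}\tag{8}$$

Here $m$ is the total reflection probability per unit length. The other three are the independent-scatterer values of $\gamma_1,\gamma_2,\Lambda$ in the random phase approximation [1,6] (see also [7]), and we claim no novelty for them. Differentiation in $k$ shows that

$$g_1(k)=\int_k^\infty m(k')\frac{\mathrm dk'}{k'},\qquad g_2(k)=2\int_k^\infty g_1(k')\frac{\mathrm dk'}{k'} .\tag{9}$$

Since $m$ decreases and $k^2m$ increases with $k$, we have $m\le2g_1\le2g_2$. The main work is to prove that (8) is accurate, uniformly in the disorder, as soon as $\varepsilon$ is small.

Given $k$, we may measure lengths in units of $1/k$. The jumps become $u=v/k$, and $N,\gamma_1,\gamma_2,\Lambda$ and the quantities (8) are all divided by $k$. We absorb $b(k)$ into the energy, which becomes $\mathcal E=(E-b(k))/k^2$. The generator of the remaining noise is $\mathcal A=\mathcal S+\mathcal B$, where

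$$\begin{aligned}\mathcal SF&=\beta F'+\frac\sigma2F''+\int_{|u|\le1}\nu(\mathrm du)\,[F(z+u)-F(z)-uF'(z)],\\ \mathcal BF&=\int_{|u|>1}\nu(\mathrm du)\,[F(z+u)-F(z)],\end{aligned}\tag{10}$$

and $|\beta|+\sigma+\int\min(1,u^2)\,\nu(\mathrm du)\le Cm$. The proofs of Lemmas 1–3 use these units. The constants $c,C$ are absolute, except that they may depend on $q$ when $q$ is present.

In those proofs we may assume that $\nu$ has compact support, provided our bounds hold at finite $x$ with constants independent of the support. Then $\|\Pi_x\|$ has all moments and Itô's formula produces true martingales.

To remove this assumption, delete the jumps above a cutoff, keep $\beta$ fixed, and send the cutoff to infinity. Almost surely, $\Pi_x$ is eventually unchanged. Its norm is at most $Y\prod_j(1+|u_j|)$, where the $u_j$ are the jumps of modulus larger than $1$ in $[0,x]$, and $Y$ is the product of the norms of the transfer matrices between them. Given the positions of these jumps, $Y$ is independent of their sizes, and $Y$ has all moments. Since $\|\Pi_x\|^{-1}\le r_x\le\|\Pi_x\|$, dominated convergence applies to the first two moments of $\ln r_x$, by (4). It applies to $r_x^{\pm q}$ if $q>0$ and $\int_{|u|>1}|u|^q\nu(\mathrm du)<\infty$, and to $\|\Pi_x\|^q\le1$ if $q<0$. Upper bounds on $\langle r_x^q\rangle$ survive by Fatou's lemma. Our bounds on $\kappa$ involve only bounded drifts and need no cutoff.

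**Formalism.—** Write $(\psi',\psi)=r(\cos\theta,\sin\theta)$, with $\theta$ lifted to $\mathbb R$. Set $z=\cot\theta$ and $w=\sqrt{1+z^2}$. Then

$$\mathrm dz=-(\mathcal E+z^2)\,\mathrm dx+\mathrm dW,\qquad r=|\psi|\,w,\qquad\partial_\theta=-w^2\partial_z .$$

We regard functions on the circle $\mathbb R/\pi\mathbb Z$ also as functions of $z$. A bar denotes the average over $\theta$, and $\|F\|_n=\max_{j\le n}\sup_z|\partial_z^jF|$. Note that $\|\mathcal AF\|_0\le Cm\|F\|_2$.

When $\mathcal E=1$ the free motion is a rotation. The generator then sends $r^qh(\theta)$ to $r^q(\partial_\theta+\mathcal S_q+\mathcal B_q)h$, where $\mathcal S_q=w^{-q}\mathcal Sw^q$ and $\mathcal B_q=w^{-q}\mathcal Bw^q$. The martingale part of $\ln|\psi|+F(z)$ has quadratic variation rate

$$\mathcal Q(F)=\sigma F'^2+\int\nu(\mathrm du)\,[F(z+u)-F(z)]^2 .$$

A jump $u$ multiplies $r$ by $\rho_u=w(z+u)/w(z)$. With $y=u^2/4$ and $\tau^2=y/(1+y)$, we have $\rho_u^2=(1+y)\,|1+\tau e^{2\mathrm i(\theta-\theta_u)}|^2$ for some angle $\theta_u$. Laplace's integral for $P_{q/2}$, Parseval's formula and Landen's identity give

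$$\overline{\rho_u^q}=P_{q/2}(1+2y),\qquad\overline{\ln\rho_u}=\tfrac12\ln(1+y),$$

$$\overline{\ln^2\rho_u}=\tfrac14\ln^2(1+y)+\tfrac12\mathrm{Li}_2(\tau^2)=-\tfrac12\mathrm{Li}_2(-y).$$

The drift terms are odd in $z$, and the Gaussian terms follow by letting $u\to0$. Hence

$$\overline{(\mathcal S_q+\mathcal B_q)1}=\lambda(q),\qquad\overline{\mathcal A\ln w}=g_1,\qquad\overline{\mathcal Q(\ln w)}=g_2.\tag{11}$$

Put $m_q=m+\int_{|u|>1}|u|^{\max(q,0)}\nu(\mathrm du)$. For $-1\le q<2$, $q\neq0$, the function $P_{q/2}(1+2y)-1$ has the sign of $q$, because $\overline{\rho_u^q}$ is strictly convex in $q$ and equals $1$ at $q=0$ and $q=-2$. Its modulus is of order $y$ at the origin and of order $y^{\max(q,0)/2}$ at infinity. So $\lambda(q)$ has the sign of $q$, and $|\lambda(q)|\asymp m_q$.

We remove the dependence on the angle with a corrector, as in [8]. The large jumps must be treated exactly, because for $q<0$ the function $\mathcal B_q1$ can have arbitrarily tall peaks. Set $[a]=\overline{|a|}+\|w^{-2}a\|_2$.

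**Lemma 1.** *Let $-1\le q<2$ and $m_q\le c$. For every smooth function $a$ on the circle there is a smooth $\eta$ such that*

$$a+(\partial_\theta+\mathcal S_q+\mathcal B_q)\eta=\bar a+R,\qquad R=\overline{\mathcal B_q\eta}+\mathcal S_q\eta,\tag{12}$$

*with $\|\eta\|_3\le C[a]$ and $\|R\|_0\le Cm_q[a]$.*

*Proof.* Every derivative of $\ln w$ is bounded, so Taylor's formula gives, for $-2\le q<2$,

$$\|\mathcal S_qF\|_0\le Cm\|F\|_2,\qquad\|\mathcal S_q1\|_2\le Cm.\tag{13}$$

Next, $\mathcal B_qF=\int_{|u|>1}\nu(\mathrm du)[\rho_u^qF(z+u)-F(z)]$, and $1/w\le\rho_u\le1+|u|$. Both $w^{-2}\rho_u^q$ and $\overline{\rho_u^q}$ are at most $(1+|u|)^{\max(q,0)}$. The $z$-derivatives of $w^{-2}\rho_u^q$ are bounded by constant multiples of this function itself. Therefore $[\mathcal B_qF]\le Cm_q\|F\|_2$.

Let $Ka$ be the periodic solution of $\partial_\theta Ka=a-\bar a$ with zero mean. Since $\partial_z=-w^{-2}\partial_\theta$, we have $\|Ka\|_3\le C[a]$. For small $m_q$, the operator $K\mathcal B_q$ is thus a contraction on the continuous functions on the circle with finite norm $\|\cdot\|_3$. So the equation $\eta=-K(a+\mathcal B_q\eta)$ has a solution with $\|\eta\|_3\le C[a]$. It is smooth on the circle, since $K$ gains one derivative and $\mathcal B_q$ loses none. Differentiating the equation gives (12), and the bounds above control $R$. ∎

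**GLE and variance in the universal regime.—** Schrader, Schulz-Baldes and Sedrakyan [9] proved $\gamma_2\simeq\gamma_1$ for discrete models with five moments, as the coupling of a fixed disorder tends to zero. The next lemma is uniform in the disorder and requires no small jumps. Like their proof, it uses Le Page's contraction of directions [10].

**Lemma 2.** *Let $\mathcal E=1$ and $g_1\le c$. Then*

$$|\kappa-1|\le Cm,\qquad|\gamma_1-g_1|\le Cmg_1,\qquad|\gamma_2-g_2|\le Cg_1g_2 .$$

*If also $-1<q<2$, $q\neq0$ and $|\lambda(q)|\le c_q$, then $|\Lambda(q)-\lambda(q)|\le C_q\lambda(q)^2$.*

*Proof.* The drift of $\theta$ is $1+\mathcal A\operatorname{arccot}z=1+O(m)$, which gives the first bound.

Apply Lemma 1 to $a=(\mathcal S_q+\mathcal B_q)1$, for which $[a]\le Cm_q$. The function $h=1+\eta$ equals $1+O(m_q)$. The drift of $r^qh$ is $r^q(\lambda+R)=(\lambda+O(m_q^2))\,r^qh$. By Gronwall's lemma, for every initial unit vector,

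$$\ln\langle r_x^q\rangle=x\lambda(q)+O(m_q+xm_q^2).\tag{14}$$

For $q>-1$, the average of $r_x^q$ over the initial angle is comparable to $\|\Pi_x\|^q$. This proves the bound on $\Lambda$. At $q=-1$, Eq. (14) gives

$$\langle r_x^{-1}\rangle\le Ce^{-cmx}.\tag{15}$$

Now take $q=0$ and $a=\mathcal A\ln w$. The function $\ln\rho_u$ and its first two derivatives are bounded by $C\ln(1+|u|)$. Using Taylor's formula for the small jumps, we get $\|a\|_2\le Cg_1$. Lemma 1 yields

$$\ln r_x+\eta(\theta_x)-\eta(\theta_0)=g_1x+\int_0^xR(\theta_t)\,\mathrm dt+M_x,\tag{16}$$

where $M$ is a martingale, $\|\eta\|_3\le Cg_1$ and $|R|\le Cmg_1$. The angular average of $\ln r_x$ is $\ln\|\Pi_x\|+O(1)$, so taking means proves the bound on $\gamma_1$.

We next bound the variance of the integral in (16). The equation for $\eta$ shows that $\|\partial_\theta\eta\|_2\le Cg_1$. Since $\mathcal S$ commutes with $\partial_z$, we have $\partial_\theta R=\mathcal S_{-2}\,\partial_\theta\eta$. By (13), $R$ is Lipschitz in $\theta$ with constant $Cmg_1$. As $\det\Pi_x=1$, two solutions in the same potential satisfy

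$$|\sin(\theta_x-\tilde\theta_x)|=\frac{|\sin(\theta_0-\tilde\theta_0)|}{r_x\tilde r_x}.\tag{17}$$

By (15) and the Cauchy–Schwarz inequality, $\langle|\sin(\theta_x-\tilde\theta_x)|^{1/2}\rangle\le Ce^{-cmx}$. Hence the oscillation of $\langle R(\theta_x)\rangle$, as a function of $\theta_0$, is at most $Cmg_1e^{-cmx}$. The Markov property bounds the covariance of $R(\theta_t)$ and $R(\theta_{t'})$ by $C(mg_1)^2e^{-cm|t-t'|}$. The integral in (16) thus has variance at most $Cmg_1^2\,x$.

Finally, $\langle M_x^2\rangle=\int_0^x\langle\mathcal Q(\ln w+\eta)(\theta_t)\rangle\,\mathrm dt$. Here $\sqrt{\mathcal Q}$ is a seminorm and $\mathcal Q(\eta)\le Cmg_1^2$. Apply Lemma 1 once more, with $q=0$ and $a=\mathcal Q(\ln w)$, for which $\|a\|_2\le Cg_2$. This gives

$$\int_0^x\langle\mathcal Q(\ln w)(\theta_t)\rangle\,\mathrm dt=g_2\,[x+O(1+mx)].$$

Use the triangle inequality in $L^2$, together with $m\le2g_1\le2g_2$. For $x\ge1$, the standard deviation of $\ln r_x$ is then $\sqrt{g_2x}\,[1+O(g_1+x^{-1/2})]$. ∎

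**Criterion for the universal regime.—** Deych, Lisyansky and Altshuler [3] proposed that SPS holds when the localisation length exceeds a length fixed by the integrated density of states. In the present setting their condition is $\varepsilon\ll1$. Texier showed that it fails as a criterion for SPS in the Frisch–Lloyd model [7]. It is nevertheless sufficient for (5), because it implies the hypothesis of Lemma 2. The proof cannot be perturbative, since nothing is assumed about the size of the disorder.

**Lemma 3.** *If $\varepsilon(E)\le\varepsilon_0$, there is $k>0$ such that, in the original units, $E=k^2+b(k)$ and $g_1(k)\le C\varepsilon k$.*

*Proof.* The function $\max\{|E-b(k)|/k^2,\;g_1(k)/k\}$ is continuous. It tends to $\infty$ as $k\to0$ and to $0$ as $k\to\infty$. Choose $k$ where it equals $1$, and pass to the corresponding units. Then $\max\{|\mathcal E|,g_1\}=1$ and $m\le2$. The drift of $\theta$ is bounded by $C$, so $\kappa\le C$. We claim that $\gamma_1\ge cg_1$.

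Start from a uniform angle, and put $\phi_t(s)=\langle e^{\mathrm isz_t}\rangle$. For $0<s\le1$ consider $H=\operatorname{arccot}(sz)$, lifted so that $|H-\theta|\le\pi$. Its drift is

$$\frac{s(\mathcal E+z^2)}{1+s^2z^2}+\mathcal AH\ \ge\ \frac{sz^2}{1+s^2z^2}-C,$$

while $\langle H_x-H_0\rangle\le Cx$ for $x\ge1$. Since $1-\cos\xi\le4\xi^2/(1+\xi^2)$, the average of $1-\operatorname{Re}\phi_t(s)$ over $t\in[0,x]$ is at most $Cs$. So there is an absolute $s_0>0$ such that

$$\int_0^x|\phi_t(s)|^2\,\mathrm dt\ge\frac x4\qquad\text{for }0<s\le s_0,\ x\ge1.\tag{18}$$

Let $\zeta_t$ be the image of $\mathrm i$ under the Möbius action of $\Pi_t$. It solves the same equation as $z_t$, in the upper half-plane. The law of $z_0$ is the harmonic measure seen from $\mathrm i$, so $\phi_t(s)=\langle e^{\mathrm is\zeta_t}\rangle$ for $s>0$. Let $\tilde\zeta_t$ be a copy driven by an independent potential, and let $d$ be the hyperbolic distance between the two points. With a star denoting complex conjugation, set

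$$D=\ln\frac{|\zeta-\tilde\zeta^*|^2}{4\operatorname{Im}\zeta\,\operatorname{Im}\tilde\zeta}=2\ln\cosh\frac d2\ \le\ d\ \le\ 2\ln\|\Pi\|+2\ln\|\tilde\Pi\| .$$

The free motion is an isometry and leaves $D$ unchanged. The noise preserves the imaginary parts, and adds to $\omega=\zeta-\tilde\zeta^*$ a Lévy process with exponent $2\operatorname{Re}\mathcal L$. Moreover,

$$\ln|\omega|=\operatorname{Re}\int_0^\infty(e^{-s}-e^{\mathrm is\omega})\frac{\mathrm ds}s,\qquad\langle e^{\mathrm is\omega_t}\rangle=|\phi_t(s)|^2 .$$

Itô's formula therefore gives

$$\langle\ln\|\Pi_x\|\rangle\ \ge\ \tfrac14\langle D_x\rangle=\int_0^x\mathrm dt\int_0^\infty\operatorname{Re}\mathcal L(s)\,|\phi_t(s)|^2\,\frac{\mathrm ds}s .\tag{19}$$

The exchanges of integrals are justified by $\operatorname{Im}\zeta\ge\|\Pi\|^{-2}$. (A stationary form of this expression follows from the Fourier-space equation of Frisch–Lloyd and Kotani [11].) Now $\int_0^{s_0}(1-\cos us)\,\mathrm ds/s\asymp\ln(1+u^2/4)$. So (18) and (19) give $\langle\ln\|\Pi_x\|\rangle\ge cg_1x$, which proves the claim.

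It follows that $g_1\le C\gamma_1=C\varepsilon\kappa\le C\varepsilon$. For small $\varepsilon_0$ this forces $g_1<1$, hence $\mathcal E=\pm1$.

Suppose that $\mathcal E=-1$. The free velocity of $\theta$ is then $\cos2\theta$. Fix a smooth non-decreasing $H$ with $H(\theta+\pi)=H(\theta)+\pi$, whose derivative is supported where $\cos2\theta\le0$. The drift of $H(\theta)$ is at most $Cm$, so $\kappa\le Cm\le Cg_1\le C\gamma_1$. This contradicts $\varepsilon\le\varepsilon_0$ for small $\varepsilon_0$. Hence $\mathcal E=1$. ∎

**The sum rules.—** We now prove Theorem 1, in the original units. Take $k$ from Lemma 3. By continuity, every $E'\ge E$ equals $k'^2+b(k')$ for some $k'\ge k$, and $g_1(k')\le C\varepsilon k'$. So Lemma 2 applies at all these energies. In particular, $\kappa'=\kappa(E')$ equals $k'(1+O(\varepsilon))$.

Replacing $k'$ by $\kappa'$ multiplies $m$, $g_1$ and $g_2$ by $1+O(\varepsilon)$. By (9), it changes $g_1$ by only $O(\varepsilon m)$. Therefore

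$$\gamma_1(E')=g_1(\kappa')+O\big(\varepsilon\,m(\kappa')\big)\quad(E'\ge E),\qquad\gamma_2(E)=g_2(\kappa)\,(1+O(\varepsilon)).\tag{20}$$

Since $\kappa'$ is continuous, non-decreasing and unbounded, it can serve as the integration variable in (5). Then (9) and (20) give (5). The inequality $g_2\ge g_1$ gives the lower bound on $\gamma_2$.

For the GLE, write $p(y)=P_{q/2}(1+2y)={}_2F_1(-\frac q2,1+\frac q2;1;-y)>0$. Formula 7.512.10 of [12] states that, for $y\ge0$ and $a>\max(0,q/2)$,

$$\int_0^\infty\frac{p(\xi)\,\mathrm d\xi}{(1+\xi+y)^{1+a}}=\frac{\Gamma(a-\frac q2)\,\Gamma(1+a+\frac q2)}{\Gamma(1+a)^2}\;{}_2F_1\big(a-\tfrac q2,\,1+a+\tfrac q2;\,1+a;\,-y\big).\tag{21}$$

At $a=1$ the right-hand side equals $\pi p'(y)/\sin(\pi q/2)$. So $p$ is monotone, and integration in $y$ yields a form of Mehler's integral equation:

$$p(y)-1=\frac1\pi\sin\frac{\pi q}2\int_0^\infty p(\xi)\,\frac{y}{1+\xi+y}\,\frac{\mathrm d\xi}{1+\xi}.$$

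Put $1+\xi=t^2$ and integrate against $\nu$. The Gaussian term is obtained from the derivative at $y=0$. We find

$$\begin{aligned}\lambda(q;k)&=\frac2\pi\sin\frac{\pi q}2\int_1^\infty P_{q/2}(2t^2-1)\,m(kt)\,\frac{\mathrm dt}t\\&=\frac2\pi\sin\frac{\pi q}2\Big[g_1(k)+\int_1^\infty g_1(kt)\;\mathrm dP_{q/2}(2t^2-1)\Big],\end{aligned}\tag{22}$$

where the second line follows from (9) and Fubini's theorem. The first line shows that $\lambda(q;\kappa)=\lambda(q;k)(1+O(\varepsilon))$.

Insert (20) into (6) and compare with the second line of (22). For $q>0$, the measure $\mathrm dP_{q/2}$ is positive and $m\le2g_1$, so the relative error is $O(\varepsilon)$. For $q<0$, this measure has total variation at most $1$, so the error is $O(\varepsilon m(\kappa))=O(\varepsilon|\lambda|)$. In both cases $\Lambda_*=\lambda(q;k)(1+O(\varepsilon))$. Hence $|\lambda|/k\le C\varepsilon_q$, and the last assertion of Lemma 2 completes the proof of Theorem 1. ∎

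For large $E$, the equation $E=k^2+b(k)$ has a solution $k\sim\sqrt E$, and both $g_1$ and $|\lambda|$ decrease with $k$. Lemma 2 then shows that $\varepsilon\to0$, and that $\varepsilon_q\to0$ when $\lambda(q)$ is finite, as announced.

**Cumulants and single parameter scaling.—** We turn to Theorem 2. We use three results on regular variation [13, §§1.5, 1.7]. If $f$ has index $-\alpha<0$, then $\int_k^\infty f\,\mathrm dk'/k'\sim f(k)/\alpha$ (Karamata). For each $\alpha'<\alpha$, also $f(kt)\le Cf(k)t^{-\alpha'}$ for $t\ge1$ and large $k$ (Potter). Finally, let $0<a\le1$ and let $\mu$ be a measure on $[0,\infty)$. Then $\int\mu(\mathrm d\xi)/(\xi+t)$ has index $-a$ if and only if $\mu([0,t])$ has index $1-a$ (Karamata's Tauberian theorem).

By (20), $\gamma_j\sim g_j(\kappa)$ as $E\to\infty$, and $\kappa$ takes all large values. Since $g_2\ge g_1$, any limit of $\gamma_2/\gamma_1$ is at least $1$.

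By (9), condition (a) reads $-k\,g_2'(k)/g_2(k)\to\alpha$. It implies that $g_2$, and hence $g_1\sim\alpha g_2/2$, is regularly varying with index $-\alpha$. As $m$ is monotone,

$$m(kt)\ln t\le g_1(k)-g_1(kt)\le m(k)\ln t\qquad(t>1).$$

Letting $k\to\infty$ and then $t\downarrow1$ gives $m\sim\alpha g_1$. So $m$ has index $-\alpha$. Conversely, if $m$ has index $-\alpha$, then Karamata's theorem applied twice in (9) gives (a). Finally,

$$m(k)=\int_{[0,\infty)}\frac{\mathrm dU(\sqrt\xi)}{\xi+4k^2},$$

where $\sigma$ is counted as an atom at $\xi=0$. By the Tauberian theorem, $m$ has index $-\alpha$ exactly when (b) holds. This proves the equivalence.

Assume now (a) and (b). For $-1<q<\alpha$, Potter's bound lets us pass to the limit in the first line of (22):

$$\frac{\lambda(q;k)}{g_1(k)}\longrightarrow\frac2\pi\sin\frac{\pi q}2\;\alpha\int_1^\infty P_{q/2}(2t^2-1)\,t^{-1-\alpha}\,\mathrm dt=L_\alpha(q).$$

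The last equality is (21) with $y=0$ and $a=\alpha/2$. Lemma 2 gives (i).

Use from now on the units in which $\mathcal E=1$. Then $m_q\asymp m\asymp\gamma_1\to0$, so (14) gives $\langle r_{t/\gamma_1}^q\rangle\to e^{tL_\alpha(q)}$ for small real $q$. Convergence of moment generating functions near the origin implies convergence in law. Since $k^2/E\to1$, this proves (ii).

For (iii) we use the standard transfer operator method [10], checking that it is uniform in $E$. Take $x=t_0/\gamma_1$ and $\mathscr T_qF(\theta_0)=\langle r_x^qF(\theta_x)\rangle$, acting on Hölder functions of exponent $\chi=\alpha/8$. By (15) and Hölder's inequality, $\langle(r_x\tilde r_x)^{-\chi}\rangle\le1/2$ if $t_0$ is large, independently of $E$. By (17), $\mathscr T_0$ then halves the Hölder seminorm. It is therefore the sum of a projection onto the constants and a complementary operator whose $n$-th power has norm at most $C2^{-n}$.

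The maps $\theta_0\mapsto\theta_x$ and $\theta_0\mapsto\ln r_x$ are Lipschitz with constant $\|\Pi_x\|^2$. For complex $q$ with $|q|\le\alpha/4$, it follows that

$$\|\mathscr T_q\|\le C\langle\|\Pi_x\|^{|q|+2\chi}\rangle\le C\langle\|\Pi_x\|^{\alpha/2}\rangle ,$$

which is bounded as $E\to\infty$ by (14). Analytic perturbation theory now provides a disc around $q=0$, independent of $E$, in which $\mathscr T_q$ has a simple dominant eigenvalue. This eigenvalue is analytic and lies within $1/8$ of $1$. For real $q$ it equals $e^{x\Lambda(q)}$, because $\overline{\mathscr T_q^n1}\asymp\langle\|\Pi_{nx}\|^q\rangle$. Thus $\Lambda/\gamma_1$ is analytic and uniformly bounded in a fixed disc. By (i) and Vitali's theorem, all its derivatives converge. ∎

**Cauchy disorder and other examples.—** The case $\mathcal L(s)=c|s|$ offers a check at all energies. Here $\kappa+\mathrm i\gamma_1=\sqrt{E+\mathrm ic}$, and the exact formula of [7] (see also [14]) gives $\gamma_2=2\kappa\arctan(\gamma_1/\kappa)$. Since $2\kappa\gamma_1=c$, we have $2\int_E^\infty\gamma_1\,\mathrm dN/N=2\gamma_1$. The factor $1+\delta$ in (5) is therefore $(\arctan\varepsilon)/\varepsilon$. In particular, the hypothesis on $\varepsilon$ cannot be dropped.

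Consider next the Frisch–Lloyd model, with impurities of density $\rho$ and fixed weight $v>0$. In the range $\rho\ln(v/k)\ll k\ll v$, Lemma 2 gives $\gamma_1\simeq\rho\ln(v/k)$ and $\gamma_2\simeq\rho\ln^2(v/k)$. SPS fails by a large factor although $\varepsilon\ll1$, and the sum rule (5) still holds.

Theorem 2 also decides cases outside the assumptions of [4]. A tail $\nu(\mathrm dv)\sim|v|^{-3}\mathrm dv$ has infinite variance, but $U$ is slowly varying, so it belongs to the Gaussian class. One-sided power laws belong to the same classes as symmetric ones. By contrast, take $\nu=\sum_{n\ge1}2^{-\alpha n}\delta_{2^n}$ with $0<\alpha<2$. Its tail is comparable to $t^{-\alpha}$, but $U$ is not regularly varying. The ratio $\gamma_2/\gamma_1$ stays bounded and has no limit.

**Conclusion.—** It is known that no universal analytic function gives $\gamma_2$ in terms of $\gamma_1$ [9]. For uncorrelated potentials satisfying (4), we have shown that a universal linear relation across energies takes its place whenever $\gamma_1/N$ is small. At high energy, $\gamma_2/\gamma_1$ converges to a finite limit exactly when $\gamma_1$ is a regularly varying function of $N$ of negative index. The classes found in [4] are then the only possible ones.

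We have not treated $q\le-1$, and our control of the cumulants beyond the second is restricted to the setting of Theorem 2. Lattice models are not covered either. With power-law disorder they have anomalies at every commensurate energy [15], so a uniform statement for them would have to take a different form.
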